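# Weighted Hybrid PCA: A Proof Without Local Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted hybrid PCA estimates a factor loading space from data with partially observed batch labels. Its main guarantee is that safe weights recover the number of factors and have an explicit limiting subspace error. The existing proof uses anisotropic local laws, edge rigidity, truncation, and a determinant analysis near the spectral edge. We give an elementary proof that introduces the observations one at a time. A barrier argument yields a matrix inequality that excludes spurious components, even on the boundary of the safe set. The outliers and their eigenvector overlaps are then recovered from the resolvent at negative arguments, where it is automatically bounded. No theorem about random matrix eigenvalues or eigenvectors is assumed. The proof keeps the $4+\varepsilon$ moment condition and the $1/\log p$ selection buffer, and it is uniform in the weight. It also gives the optimality of the selected weight and the extension to batch effects that are not orthogonal to the factors.

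## 1 Introduction

Differences between batch means can create principal components unrelated to the structure that the batches share. Anonymous (2026), called the source paper below, introduced weighted hybrid PCA for data in which only some batch labels are known. We reprove its main result, Theorem 1, together with its Theorems 2 and 3. The method and the three statements are due to that paper.

The model is

$$x_i=\mu_{g_i}+Uf_i+z_i\in\mathbb R^p,\qquad i=1,\dots,N. \tag{1}$$

The label $g_i$ equals $k\in\{1,\dots,K\}$ with probability $\pi_k>0$, and $U^\top U=I_r$. The scores $f_i$ have covariance $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$, where $\theta_1>\dots>\theta_r>0$. With $\bar\mu=\sum_k\pi_k\mu_k$, put

$$\Sigma=I+U\Theta U^\top,\qquad \Sigma_\mu=\sum_k\pi_k(\mu_k-\bar\mu)(\mu_k-\bar\mu)^\top,\qquad \gamma_\mu=\|\Sigma_\mu\|,\qquad P_s=UU^\top .$$

Labels are known for $m$ observations and unknown for the other $n=N-m$. Let $S_{\rm lab}$ be the covariance of the labeled sample, centered within batches, with divisor $m$. Let $S_{\rm mix}$ be the covariance of the unlabeled sample, centered at its own mean, with divisor $n$. The method diagonalizes

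$$S_\alpha=\alpha S_{\rm lab}+(1-\alpha)S_{\rm mix},\qquad 0\le\alpha\le1 .$$

The oracle matrix $S_{\rm or}$ is $S_{\rm lab}$ computed with all $N$ labels.

The difficulty is that the selected weight may put the batch effect exactly at its phase transition. Spurious eigenvalues must nevertheless be excluded at distance $1/\log p$ from the bulk. The source paper does this with the local laws and rigidity estimates of Ding & Yang (2021), which control a nearly singular determinant at that distance. We know of no other proof of the three theorems.

Our proof has two steps.

1. *At most $r$ components are selected.* We bound $S_\alpha$ in the positive semidefinite order by a matrix containing a negative multiple of a projector $\Pi$. Any deterministic $\Pi$ of bounded rank is allowed. When $\Pi$ projects onto the batch directions, the safety condition says that this negative term absorbs the batch effect.
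2. *At least $r$ components are selected, with the stated overlaps.* The resolvent on the negative axis determines the limiting spectral measure of $S_\alpha$ in the directions $U$. The mass of this matrix-valued measure above the bulk has rank $r$, and its trace is the overlap.

Both steps have precedents. The barrier method is due to Batson, Spielman & Srivastava (2012) and was randomized by Srivastava & Vershynin (2013). The closest argument to our first step is that of Chafaï & Tikhomirov (2018), who reach the sharp edge for isotropic samples. We borrow their idea of regularity shifts, but use a matrix barrier and choose the shifts by capping a Frobenius norm. Recent barrier arguments include Wang, Lau & Zhou (2026) and arXiv:2612.40048, which also uses the Frobenius norm of the resolvent. The form of our bound is suggested by the variational formula of Lehner (1999), applied to spiked models by Bandeira et al. (2024). Reading outliers and overlaps from spectral measures is the approach of Noiry (2019). The resolvent limit in our second step is a deterministic equivalent of a familiar kind (see Louart & Couillet, 2018), and we prove it by Lindeberg-type replacement. Overlap formulas for weighted PCA with heteroscedastic noise appear in Hong et al. (2018).

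**Notation.** We write $\preceq$ for the positive semidefinite order, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Eigenvalues $\lambda_j$ are listed in decreasing order. The constants $c,C>0$ do not depend on $p$ and may change between occurrences. The parameters $r,K,\pi_k,\theta_j$ are fixed. A supremum of errors over an empty set is zero.

## 2 Weighted hybrid PCA

Put $\alpha_0=m/N$, $y_m=p/m$ and $y_n=p/n$. Let labeled batch $k$ have size $m_k$, mean $\bar x_k$, and mean squared distance $\hat\tau_k$ from $\bar x_k$. Define $\hat\pi_k=m_k/m$ and

$$\hat C=\operatorname{diag}(\hat\pi)-\hat\pi\hat\pi^\top,\qquad \hat G_{k\ell}=\bar x_k^\top\bar x_\ell-1_{\{k=\ell\}}\frac{\hat\tau_k}{m_k},$$

$$\hat\sigma^2=\frac{\operatorname{tr}S_{\rm lab}}p,\qquad \hat\gamma_\mu=\frac{\lambda_1(\hat C^{1/2}\hat G\hat C^{1/2})}{\hat\sigma^2}.$$

Let $\hat s_\alpha\in(0,1/\max\{\alpha y_m,(1-\alpha)y_n\})$ be determined by

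$$y_m\hat u_\alpha^2+y_n\hat v_\alpha^2=1,\qquad \hat u_\alpha=\frac{\alpha\hat s_\alpha}{1-\alpha y_m\hat s_\alpha},\qquad \hat v_\alpha=\frac{(1-\alpha)\hat s_\alpha}{1-(1-\alpha)y_n\hat s_\alpha}. \tag{2}$$

The estimated edge and the empirical safe set are

$$\hat\lambda_{+,\alpha}=\frac{1+\hat u_\alpha+\hat v_\alpha}{\hat s_\alpha},\qquad \hat{\mathcal A}_N=\{\alpha\in[0,1]:\hat v_\alpha\hat\gamma_\mu\le1\}. \tag{3}$$

These are rearrangements of equations (6), (7) and (9) of the source paper, whose threshold $\hat t_\alpha$ satisfies $\hat v_\alpha=(1-\alpha)/\hat t_\alpha$.

The selected weight $\alpha_*$ is the point of $\hat{\mathcal A}_N$ nearest to $\alpha_0$. At weight $\alpha$, the method keeps

$$\hat r_\alpha=\#\Big\{j:\lambda_j(S_\alpha)>\hat\sigma^2\Big(\hat\lambda_{+,\alpha}+\frac1{\log p}\Big)\Big\} \tag{4}$$

leading eigenvectors, and $\hat P_\alpha$ projects onto their span. Similarly, $\hat P_{\rm or}$ projects onto the $r$ leading eigenvectors of $S_{\rm or}$.

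## 3 Theoretical guarantees

**Assumption 1.** As $p,m,n\to\infty$, the ratios $y_n$ and $y_m$ tend to $y_1,y_2\in(0,\infty)$, respectively.

**Assumption 2.** The observations are i.i.d. from (1). Labels, scores, noise and the labeled index set are mutually independent. The coordinates of $f_i$ are independent and centered, with variances $\theta_j$. Those of $z_i$ are i.i.d. and centered, with variance one. Both have bounded moments of order $4+\varepsilon$ for some $\varepsilon>0$.

**Assumption 3.** $\|\Sigma_\mu\|=O(1)$ and $\|P_s\Sigma_\mu\|=o(1/\log p)$.

Set $y=y_1y_2/(y_1+y_2)$ and $\beta=y_1/(y_1+y_2)$, so that $p/N\to y$ and $\alpha_0\to\beta$. The bulk law $F_\alpha$ is the compactly supported law on $[0,\infty)$ whose transform $s(z)=-m_\alpha(z)=\int(z-x)^{-1}dF_\alpha(x)$ satisfies

$$zs=1+u+v,\qquad u=\frac{\alpha s}{1-\alpha y_2s},\qquad v=\frac{(1-\alpha)s}{1-(1-\alpha)y_1s}. \tag{5}$$

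This is equation (11) of the source paper. Write $\lambda_{+,\alpha}$ for the right edge of $F_\alpha$ and $s_\alpha=s(\lambda_{+,\alpha})$. Evaluating $u,v$ at $s(z)$, define

$$a(z)=u+v,\qquad b(z)=v,\qquad \vartheta_\alpha=1/a(\lambda_{+,\alpha}).$$

For $\theta>\vartheta_\alpha$, let $\rho=\rho_\alpha(\theta)>\lambda_{+,\alpha}$ solve $\theta a(\rho)=1$, and put

$$\kappa_\alpha(\theta)=\frac{m_\alpha(\rho)^2}{(1+\theta)m_\alpha'(\rho)-\theta m_\alpha(\rho)^2}.$$

Throughout, $\mathcal K$ is any compact subset of $\{\alpha\in[0,1]:\vartheta_\alpha<\theta_r\}$. We state the results uniformly over $\mathcal K$, which is the form reached at the end of the source paper's proof of Theorem 1. It covers both fixed and data-dependent weights.

**Theorem 1.** *Under Assumptions 1–3,*

$$\sup_{\alpha\in\hat{\mathcal A}_N\cap\mathcal K}\Big\{|\hat r_\alpha-r|+\Big|\|\hat P_\alpha-P_s\|_F^2-2\sum_{j=1}^r\big(1-\kappa_\alpha(\theta_j)\big)\Big|\Big\}\xrightarrow{P}0 .$$

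**Theorem 2.** *Under Assumptions 1–3, $\vartheta_{\alpha_*}-\min_{\alpha\in\hat{\mathcal A}_N}\vartheta_\alpha\xrightarrow{P}0$. Uniformly over $\alpha\in\hat{\mathcal A}_N\cap\mathcal K$,*

$$\|\hat P_{\alpha_*}-P_s\|_F^2\le\|\hat P_\alpha-P_s\|_F^2+o_p(1).$$

*If $\theta_r>\vartheta_{\alpha_0}$, then also*

$$1_{\{\alpha_0\in\hat{\mathcal A}_N\}}\big(\|\hat P_{\alpha_*}-P_s\|_F^2-\|\hat P_{\rm or}-P_s\|_F^2\big)\xrightarrow{P}0 .$$

For batch effects in general position, let

$$\mathbf K(z)=I-a(z)U\Theta U^\top-b(z)\Sigma_\mu .$$

Take the $r$ largest roots of $\det\mathbf K$ in $(\lambda_{+,\alpha},\infty)$, with multiplicity, and let $\mathcal Z$ be their set of values. For $\rho\in\mathcal Z$, choose an orthonormal basis matrix $V_\rho$ of $\ker\mathbf K(\rho)$ and set

$$c_\rho=s(\rho)\operatorname{tr}\big[(V_\rho^\top\mathbf K'(\rho)V_\rho)^{-1}V_\rho^\top P_sV_\rho\big].$$

**Theorem 3.** *Under Assumptions 1 and 2 and $\|\Sigma_\mu\|=O(1)$, the first conclusion of Theorem 2 holds, and*

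$$\sup_{\alpha\in\hat{\mathcal A}_N\cap\mathcal K}\Big\{|\hat r_\alpha-r|+\Big|\|\hat P_\alpha-P_s\|_F^2-2\Big(r-\sum_{\rho\in\mathcal Z}c_\rho\Big)\Big|\Big\}\xrightarrow{P}0 .$$

**Remark 1.** Orthogonality serves only to make one limiting matrix diagonal. For that purpose $\|P_s\Sigma_\mu\|\to0$ suffices.

## 4 Conclusion

The guarantees for weighted hybrid PCA follow from two Sherman–Morrison arguments, Lemmas 3 and 5. The first supplies a rate at the edge but is only an upper bound. The second is two-sided but needs no rate and stays on the negative axis. Separating these tasks removes the need to approximate a resolvent near the spectrum.

## Reproducibility statement

Appendix A contains the complete proofs. Besides textbook probability and complex analysis, it uses only the moment inequality (6) for a quadratic form in independent variables. No numerical computation is involved.

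## A Proofs for weighted hybrid PCA

We work under Assumptions 1 and 2 and $\|\Sigma_\mu\|=O(1)$, and condition on the labeled index set. The procedure is translation invariant, since $\hat C$ annihilates constant vectors. We may therefore take $\bar\mu=0$, and then $\|\mu_k\|^2\le\gamma_\mu/\pi_k\le C$.

Let $\xi_i=x_i-\mu_{g_i}$ for labeled $i$, and $\xi_i=x_i$ for unlabeled $i$. These vectors are independent and centered, with covariances $\Sigma$ and $\Sigma+\Sigma_\mu$, respectively.

Fix $q=2+\varepsilon/2$. We use the following inequality (Bai & Silverstein, 2010, Lemma B.26). If $z$ has independent centered coordinates with variance one and bounded moments of order $2q$, then for every deterministic matrix $M$,

$$\|z^\top Mz-\operatorname{tr}M\|_{L^q}\le C\|M\|_F, \tag{6}$$

where $C$ depends only on $q$ and the moment bound. Writing $\Sigma_i=\mathbb E\xi_i\xi_i^\top$, we deduce that for symmetric $M$,

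$$\|\Sigma_i-I\|_F\le C,\qquad \|\xi_i^\top M\xi_i-\operatorname{tr}\Sigma_iM\|_{L^q}\le C\|M\|_F. \tag{7}$$

Indeed, $\xi_i=z_i+h_i$, where $h_i$ is independent of $z_i$ and $\mathbb E\|h_i\|^{2q}\le C$. This gives the first bound and controls $h_i^\top Mh_i$. For the cross term, (6) with a rank-one matrix gives $\|t^\top z_i\|_{L^{2q}}\le C\|t\|$, which we apply conditionally with $t=Mh_i$. The same proof gives (7) if we append to $\xi_i$ a fixed number of bounded coordinates that depend only on $g_i$.

Divide the sample into $K+1$ groups: the labeled batches and the unlabeled sample. Let $\bar\xi_k$ be the mean of the $\xi_i$ in group $k$. Let $T_{\rm lab}$ and $T_{\rm mix}$ be the averages of $\xi_i\xi_i^\top$ over the labeled and unlabeled samples. Then

$$S_{\rm lab}=T_{\rm lab}-\sum_{k\le K}\frac{m_k}m\bar\xi_k\bar\xi_k^\top,\qquad S_{\rm mix}=T_{\rm mix}-\bar\xi_{K+1}\bar\xi_{K+1}^\top,\qquad \sum_k\|\bar\xi_k\|^2=O_p(1). \tag{8}$$

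The last bound follows from second moments, because every group has at least $cp$ members with probability tending to one.

**Lemma 1.** *$\hat\sigma^2=1+O_p(p^{-1})$ and $\hat\gamma_\mu=\gamma_\mu+O_p(p^{-1/2})$.*

*Proof.* This is a second-moment calculation, as in the source paper. By (7), $\operatorname{tr}T_{\rm lab}$ has mean $p+O(1)$ and variance $O(1)$. The first claim follows from (8).

Condition on the labels, with all $m_k\ge cp$. We have

$$\hat G_{k\ell}-\mu_k^\top\mu_\ell=\mu_k^\top\bar\xi_\ell+\mu_\ell^\top\bar\xi_k+\frac1{m_km_\ell}\sum_{i\ne j}\xi_i^\top\xi_j+1_{\{k=\ell\}}\frac{\|\bar\xi_k\|^2}{m_k},$$

where $i$ runs over group $k$ and $j$ over group $\ell$. The first two terms have second moment $O(1/p)$. The third has second moment at most $2\operatorname{tr}\Sigma^2/(m_km_\ell)=O(1/p)$, and the last is $O_p(1/p)$. With $\mathbf M=(\mu_1,\dots,\mu_K)$, it follows that

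$$\hat\sigma^2\hat\gamma_\mu=\lambda_1(\mathbf M\hat C\mathbf M^\top)+O_p(p^{-1/2}).$$

Finally, $\|\mathbf M\hat C\mathbf M^\top-\Sigma_\mu\|\le C\|\hat\pi-\pi\|=O_p(p^{-1/2})$. ∎

The next lemma is deterministic. The coordinates $(u,v)$ come from the source paper's proof of Theorem 2. Regard them as functions of $s\in(0,1/\max\{\alpha y_2,(1-\alpha)y_1\})$, call the resulting curve the *$\alpha$-curve*, and put $Q=y_2u^2+y_1v^2$.

**Lemma 2.**

*(i) The $\alpha$-curve meets the arc $Q=1$, and each segment $u+v=1/\theta$, exactly once. Each intersection moves continuously with $\alpha$, with $u$ increasing and $v$ decreasing.*

*(ii) The intersection with the arc occurs at $s=s_\alpha$. On $(\lambda_{+,\alpha},\infty)$ we have $a'<0$, and either $b'<0$ or $b\equiv0$. Both functions vanish at infinity.*

*(iii) Let $Q_\alpha(\theta)$ be the value of $Q$ at the intersection with the segment. Then $\theta>\vartheta_\alpha$ if and only if $Q_\alpha(\theta)<1$, and in that case*

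$$\operatorname*{Res}_{z=\rho_\alpha(\theta)}\frac{s(z)}{1-\theta a(z)}=\kappa_\alpha(\theta)=\frac{1-Q_\alpha(\theta)}{1+\theta Q_\alpha(\theta)}>0 .$$

*(iv) The quantities $\lambda_{+,\alpha}$, $\vartheta_\alpha$ and $\kappa_\alpha(\theta)$ are continuous in $\alpha$. So is $s(z)$ when $z<0$ or $z>\lambda_{+,\alpha}$. If $\alpha_N\to\alpha$, then $\hat\lambda_{+,\alpha_N}\to\lambda_{+,\alpha}$ and $\hat v_{\alpha_N}\to b(\lambda_{+,\alpha})$.*

*Proof.* (i) Along the curve, $u+v$ and $Q$ increase strictly from $0$ to $\infty$. Conversely, a nonzero point of the closed positive quadrant determines $(\alpha,s)$ continuously through

$$\alpha s=\frac u{1+y_2u},\qquad(1-\alpha)s=\frac v{1+y_1v}. \tag{9}$$

On the arc or a segment, $v$ falls as $u$ rises. By (9), $\alpha$ then increases strictly from $0$ to $1$.

(ii) Put $X(s)=(1+u+v)/s$. Since $s\,du/ds=u+y_2u^2$ and $s\,dv/ds=v+y_1v^2$,

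$$s\frac{d(u+v)}{ds}=u+v+Q,\qquad X'(s)=\frac{Q-1}{s^2}. \tag{10}$$

As $z$ decreases from $\infty$ to $\lambda_{+,\alpha}$, the function $s(z)$ increases from $0$ to $s_\alpha$. By (5), $X'(s(z))s'(z)=1$, so $Q<1$ for $s<s_\alpha$. If $Q<1$ also held at $s_\alpha$, the local inverse of $X$ would continue $s(z)$ analytically through $\lambda_{+,\alpha}$, with real values on the real axis. Stieltjes inversion would then exclude $\lambda_{+,\alpha}$ from the support of $F_\alpha$. Hence $Q=1$ at $s_\alpha$. The remaining claims follow from $s'<0$ and $s(\infty)=0$.

(iii) The equivalence follows from (ii), since $u+v$ and $Q$ increase together. The residue is $-s/(\theta a')$. Substituting $a=zs-1$ and $\rho s(\rho)=1+1/\theta$ gives the definition of $\kappa_\alpha$. Substituting (10) gives the last expression.

(iv) The first claims follow from (i)–(iii) and (9). For $z>\lambda_{+,\alpha}$, the number $s(z)$ is the zero of $X(s)-z$ on $(0,s_\alpha)$. For $z<0$, it is the zero of $zs-1-u-v$ on $(-\infty,0)$. Both functions are strictly decreasing in $s$ and continuous in $\alpha$, so their zeros are continuous in $\alpha$.

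Finally, $(\hat u_{\alpha_N},\hat v_{\alpha_N})$ is bounded by (2). Every limit point lies on the arc and, by (9), on the $\alpha$-curve. The sequence therefore converges to their intersection, and $\hat s_{\alpha_N}\to s_\alpha$. ∎

Both probabilistic arguments use the twice-iterated resolvent identity. If $H$ is invertible and $R=(H+B)^{-1}$, then

$$H^{-1}=R+RBR+RBH^{-1}BR. \tag{11}$$

**Lemma 3 (matrix barrier).** *Let $\xi_1,\dots,\xi_N\in\mathbb R^p$ be independent and satisfy (7), with $N\le Cp$. Take deterministic $c_i\in[0,C/p]$ and a deterministic orthogonal projector $\Pi$ of rank at most $C$. Put $w_i=c_i/(1+pc_i)$ and $\tau=(\log p)^{-2}$. With probability $1-O(p^{-c})$,*

$$\sum_iw_i\xi_i\xi_i^\top\preceq I-\Pi+\sum_ic_i\Sigma_i+2\tau I .$$

*Proof.* Set $L=\sqrt{p/\tau}$, $\Delta=p\tau/4$ and $H_0=I-\Pi+\tau I$. For large $p$,

$$\operatorname{tr}H_0^{-1}\le\frac p{1+\tau}+\frac C\tau\le p-3\Delta .$$

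As long as $H_{k-1}\succ0$, define

$$R_k=(H_{k-1}+c_k\Sigma_k+\eta_kI)^{-1},\qquad H_k=R_k^{-1}-w_k\xi_k\xi_k^\top,$$

where $\eta_k$ is the least nonnegative number for which $\|R_k\|_F\le L$. In particular, $\eta_k\operatorname{tr}R_k^2=\eta_kL^2$. If positivity fails, set all subsequent $R_k$ to zero.

Each $R_k$ depends only on $\xi_1,\dots,\xi_{k-1}$, so

$$W_k=\sum_{i\le k}c_i\big(\xi_i^\top R_i^2\xi_i-\operatorname{tr}\Sigma_iR_i^2\big)$$

is a martingale. By (7), $\mathbb EW_N^2\le CL^4/p$. Consider the event that

$$\xi_k^\top R_k\xi_k\le\operatorname{tr}\Sigma_kR_k+\Delta\quad\text{and}\quad W_k\le\Delta\qquad\text{for all }k\le N. \tag{12}$$

By (7), Markov's inequality and Doob's inequality, it fails with probability at most

$$CN\Big(\frac L\Delta\Big)^q+\frac{CL^4}{p\Delta^2}\le Cp\,(p\tau^3)^{-q/2}+\frac C{p\tau^4}=O(p^{-c}),$$

because $q>2$. On the event (12), we prove by induction that

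$$H_k\succ0,\qquad \operatorname{tr}H_k^{-1}+L^2\sum_{i\le k}\eta_i\le p-3\Delta+W_k. \tag{13}$$

This holds for $k=0$. If it holds for $k-1$, then $\operatorname{tr}R_k\le\operatorname{tr}H_{k-1}^{-1}\le p-2\Delta$. Since $\|\Sigma_k-I\|_F\le C$ and $L=o(\Delta)$,

$$\xi_k^\top R_k\xi_k\le\operatorname{tr}R_k+CL+\Delta\le p .$$

As $pw_k<1$, this gives $H_k\succ0$. The Sherman–Morrison formula and $w_k/(1-pw_k)=c_k$ give

$$H_k^{-1}=R_k+\frac{w_kR_k\xi_k\xi_k^\top R_k}{1-w_k\xi_k^\top R_k\xi_k}\preceq R_k+c_kR_k\xi_k\xi_k^\top R_k .$$

By (11),

$$R_k\preceq H_{k-1}^{-1}-c_kR_k\Sigma_kR_k-\eta_kR_k^2 .$$

Combining these inequalities and taking traces proves (13) for $k$.

At $k=N$ we obtain $\sum_i\eta_i\le p/L^2=\tau$. The conclusion follows from

$$0\prec H_N=I-\Pi+\Big(\tau+\sum_i\eta_i\Big)I+\sum_ic_i\Sigma_i-\sum_iw_i\xi_i\xi_i^\top .\qquad∎$$

**Lemma 4 (no spurious components).** *With probability tending to one, $\sup_\alpha\|S_\alpha\|\le C$ and $\hat r_\alpha\le r$ for every $\alpha\in\hat{\mathcal A}_N$.*

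*Proof.* Let $\Pi$ project onto the range of $\Sigma_\mu$. By (2), some constant $C_0\ge1$ bounds all $\hat u_\alpha$ and $\hat v_\alpha$. Apply Lemma 3 with $c_i=u/m$ for labeled $i$ and $c_i=v/n$ for unlabeled $i$. With probability tending to one, for all $u,v\in[0,C_0]$,

$$\frac u{1+y_mu}T_{\rm lab}+\frac v{1+y_nv}T_{\rm mix}\preceq(1+u+v+C\tau)I+(u+v)U\Theta U^\top+(v\Sigma_\mu-\Pi). \tag{14}$$

To obtain this simultaneously, take a union bound over the $O(\tau^{-2})$ points of a grid of mesh $\tau$. Rounding $u,v$ up to the grid increases the left side and changes the right side by $O(\tau)$.

By (8), we may replace each $T$ in (14) by the corresponding $S$. The choice $u=v=1$ gives the norm bound. The choice $(u,v)=(\hat u_\alpha,\hat v_\alpha)$ makes the left side $\hat s_\alpha S_\alpha$. For safe $\alpha$,

$$\hat v_\alpha\Sigma_\mu-\Pi\preceq(\hat v_\alpha\gamma_\mu-1)\Pi\preceq C_0|\gamma_\mu-\hat\gamma_\mu|\,I .$$

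By (2), $\hat s_\alpha=\hat u_\alpha/(1+y_m\hat u_\alpha)+\hat v_\alpha/(1+y_n\hat v_\alpha)\ge c$, and hence $\hat\lambda_{+,\alpha}\le C$. Dividing by $\hat s_\alpha$ gives

$$S_\alpha\preceq\big(\hat\lambda_{+,\alpha}+C\tau+C|\gamma_\mu-\hat\gamma_\mu|\big)I+C\,U\Theta U^\top .$$

The last term has rank $r$. By Lemma 1, $\lambda_{r+1}(S_\alpha)\le\hat\lambda_{+,\alpha}+o_p(1/\log p)$, whereas the cutoff in (4) is $\hat\lambda_{+,\alpha}+1/\log p+O_p(1/p)$. Both estimates are uniform over safe $\alpha$. ∎

**Lemma 5 (replacement).** *Let $\xi_1,\dots,\xi_N\in\mathbb R^d$ be independent and satisfy (7), with $d,N\le Cp$. Take deterministic $w_i\in[0,C/p]$ and $A\succeq\delta I$, where $\delta>0$ is fixed. Put $c_i=w_i/(1+pw_i)$ and*

$$H_k=A+\sum_{i\le k}w_i\xi_i\xi_i^\top+\sum_{i>k}c_i\Sigma_i .$$

*If $\operatorname{tr}H_0^{-1}=p+o(p)$, then $t^\top(H_N^{-1}-H_0^{-1})t'\xrightarrow{P}0$ for all deterministic unit vectors $t,t'$.*

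*Proof.* Constants here may depend on $\delta$. Define

$$e_k=\sup_D\mathbb E\big|\operatorname{tr}D(H_k^{-1}-H_0^{-1})\big|,$$

where $D\succeq0$ is deterministic with trace one. The matrix $R_k=(H_{k-1}-c_k\Sigma_k)^{-1}$ depends only on $\xi_1,\dots,\xi_{k-1}$ and has norm at most $1/\delta$. Put $M_k=R_kDR_k$ and $\varphi_k=\xi_k^\top R_k\xi_k\ge0$. Then $\|M_k\|_F\le\operatorname{tr}M_k\le C$. By Sherman–Morrison and (11),

$$\operatorname{tr}D(H_k^{-1}-H_{k-1}^{-1})=-c_k\big(\xi_k^\top M_k\xi_k-\operatorname{tr}\Sigma_kM_k\big)+\Big(c_k-\frac{w_k}{1+w_k\varphi_k}\Big)\xi_k^\top M_k\xi_k+O(p^{-2}).$$

The first term is a martingale difference of variance $O(p^{-2})$. Its partial sums are therefore $O(p^{-1/2})$ in $L^1$.

The coefficient in the second term has absolute value at most $w_k^2|\varphi_k-p|$. Also, $\|R_k\|_F\le C\sqrt p$ and $\operatorname{tr}\Sigma_kR_k=\operatorname{tr}H_{k-1}^{-1}+O(\sqrt p)$. By (7) and the conditional Cauchy–Schwarz inequality, the expected absolute value of the second term is at most

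$$Cp^{-2}\big(\sqrt p+\mathbb E|\operatorname{tr}H_{k-1}^{-1}-p|\big)\le Cp^{-1}\big(e_{k-1}+o(1)\big).$$

The last step uses the test matrix $I/d$ and the hypothesis on $H_0$.

Summing gives $e_k\le o(1)+Cp^{-1}\sum_{j<k}e_j$, uniformly in $k$. Hence $e_N\le o(1)(1+C/p)^N\to0$. Take $D=tt^\top$ and polarize. ∎

Define the $r\times r$ matrix

$$\Phi(z)=s(z)\,U^\top\mathbf K(z)^{-1}U .$$

**Lemma 6.** *For each $z<0$, $\ \sup_{\alpha\in[0,1]}\|U^\top(zI-S_\alpha)^{-1}U-\Phi(z)\|\xrightarrow{P}0$.*

*Proof.* Fix $\alpha$ and write $s=s(z)<0$. Then $u,v\le0$, so $\mathbf K(z)\succeq I$.

To handle the centering, append to $\xi_i$ the indicator vector in $\mathbb R^{K+1}$ of its group. Apply Lemma 5 to these vectors with $A=szI_p\oplus\delta I_{K+1}$. Use $w_i=-s\alpha/m$ for labeled $i$ and $w_i=-s(1-\alpha)/n$ for unlabeled $i$.

The sums of the $c_i$ over the two samples tend to $-u$ and $-v$. Each $\xi_i$ is centered given its group, so $H_0$ is block diagonal. By (5), its first block is, up to $o(1)$ in norm,

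$$szI-u\Sigma-v(\Sigma+\Sigma_\mu)=\mathbf K(z).$$

Since $\mathbf K(z)-I$ has bounded rank, $\operatorname{tr}H_0^{-1}=p+o(p)$, as required.

Let $\omega_k$ be the total weight $\sum w_i$ of group $k$. By (8) and the Schur complement formula, the first block of $H_N^{-1}$ is

$$\Big(s(zI-S_\alpha)+\sum_k\frac{\delta\,\omega_k}{\delta+\omega_k}\bar\xi_k\bar\xi_k^\top\Big)^{-1}.$$

It differs from $\{s(zI-S_\alpha)\}^{-1}$ by at most $\delta(sz)^{-2}\sum_k\|\bar\xi_k\|^2=\delta\,O_p(1)$ in norm. Letting $p\to\infty$ and then $\delta\to0$ proves the claim for fixed $\alpha$.

The resolvent is Lipschitz in $\alpha$ with constant $\|S_{\rm lab}-S_{\rm mix}\|/z^2$, which is $O_p(1)$ by Lemma 4. By Lemma 2(iv), $\Phi(z)$ is continuous in $\alpha$, uniformly in $p$. A finite grid now gives the supremum. ∎

**Spectral measures.** Let $\Gamma$ be the Gram matrix of the columns of $U$ and of $\mu_1,\dots,\mu_K$. It has fixed size and bounded entries. The quantities $\Phi$, $\gamma_\mu$, $\mathcal Z$ and $c_\rho$ depend on these vectors only through $\Gamma$.

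The matrix $U^\top(zI-S_\alpha)^{-1}U$ is the Stieltjes transform of the positive semidefinite matrix measure $E\mapsto U^\top1_E(S_\alpha)U$, whose total mass is $I_r$. Apply Lemmas 4 and 6 to a model in which $(\alpha,\Gamma)$ is held constant as $p$ grows. Helly's selection theorem gives a positive semidefinite matrix measure $\nu_{\alpha,\Gamma}$ on $[0,\infty)$, of mass $I_r$, such that

$$\Phi(z)=\int\frac{d\nu_{\alpha,\Gamma}(x)}{z-x} \tag{15}$$

for $z<0$. The identity extends analytically to nonreal $z$. Near $(\lambda_{+,\alpha},\infty)$, the function $\Phi$ is meromorphic, and it is real on that interval. By Stieltjes inversion, $\nu_{\alpha,\Gamma}$ consists there of atoms at the poles of $\Phi$, with the residues as masses. At all other points of the interval, (15) remains valid.

We also use the Stieltjes continuity theorem. For measures on $[0,\infty)$ of mass $I_r$, convergence of the transforms at every negative rational to the transform of such a measure implies weak convergence.

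**A common reduction for Theorems 1 and 3.** It suffices to show that every subsequence has a further subsequence along which the supremum in question tends to zero almost surely. Choose the further subsequence so that, almost surely:

- $\hat\sigma^2\to1$ and $\hat\gamma_\mu-\gamma_\mu\to0$;
- the conclusion of Lemma 4 holds for all large $N$;
- the convergence in Lemma 6 holds for every rational $z<0$.

Fix such an outcome. By compactness, we need only show that the error tends to zero along sequences $\alpha_N\in\hat{\mathcal A}_N\cap\mathcal K$ for which $(\alpha_N,\Gamma_N)\to(\alpha,\Gamma)$. Unless stated otherwise, population quantities now refer to this limit. Put $\nu=\nu_{\alpha,\Gamma}$. For $z<0$, $\Phi(z)$ is continuous in $(\alpha,\Gamma)$, so

$$U^\top1_{(\cdot)}(S_{\alpha_N})U\Rightarrow\nu,\qquad \nu_{\alpha_N,\Gamma_N}\Rightarrow\nu. \tag{16}$$

Since $\theta_r>\vartheta_\alpha$, we can fix $x_0>\lambda_{+,\alpha}$ with $\theta_ra(x_0)>1$. Put $J=(x_0,\infty)$. For each theorem we will check that

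$$\nu(\{x_0\})=0,\qquad\nu(J)\succ0. \tag{17}$$

Given (17), the matrix $U^\top1_J(S_{\alpha_N})U$ converges to a matrix of rank $r$. Thus at least $r$ eigenvalues eventually exceed $x_0$. The cutoff in (4) tends to $\lambda_{+,\alpha}<x_0$, and by Lemma 4 at most $r$ eigenvalues exceed it. Hence, for large $N$, we have $\hat r_{\alpha_N}=r$ and $\hat P_{\alpha_N}=1_J(S_{\alpha_N})$. It follows that

$$\|\hat P_{\alpha_N}-P_s\|_F^2=2r-2\operatorname{tr}U^\top\hat P_{\alpha_N}U\longrightarrow2r-2\operatorname{tr}\nu(J). \tag{18}$$

***Proof of Theorem 1.*** Assumption 3 gives $\Sigma_\mu U=0$ in the limit, so

$$\Phi(z)=\operatorname{diag}\Big(\frac{s(z)}{1-\theta_ja(z)}\Big)_{j\le r}.$$

Its poles above the edge are the points $\rho_\alpha(\theta_j)$, all of which lie in $J$. By Lemma 2(iii),

$$\nu(J)=\operatorname{diag}\big(\kappa_\alpha(\theta_1),\dots,\kappa_\alpha(\theta_r)\big)\succ0 .$$

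This proves (17). The theorem follows from (18) and $\kappa_{\alpha_N}(\theta_j)\to\kappa_\alpha(\theta_j)$. ∎

***Proof of Theorem 2.*** Lemma 2(i), applied with $(y_m,y_n)$ in place of $(y_2,y_1)$, shows that $\hat v_\alpha$ decreases continuously to $\hat v_1=0$. Hence $\hat{\mathcal A}_N=[\alpha_-,1]$ for some $\alpha_-$, and $\alpha_*=\max\{\alpha_-,\alpha_0\}$. Put $\tilde\alpha=\max\{\alpha_-,\beta\}$, so that $|\alpha_*-\tilde\alpha|\le|\alpha_0-\beta|\to0$.

As in the source paper, complete the square on the segment $u+v=1/\theta$:

$$Q=\frac y{\theta^2}+(y_1+y_2)\Big(u-\frac\beta\theta\Big)^2 .$$

Here $u$ increases with $\alpha$. It equals $\beta/\theta$ at $\alpha=\beta$, because $\beta y_2=(1-\beta)y_1$. Thus $\tilde\alpha$ minimizes $Q_\alpha(\theta)$ over $\hat{\mathcal A}_N$ for every $\theta>0$. By Lemma 2(iii), it minimizes $\vartheta_\alpha$ and maximizes each $\kappa_\alpha(\theta_j)$ wherever that is defined. Uniform continuity of $\vartheta_\alpha$ gives the first conclusion, without using orthogonality.

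If $\hat{\mathcal A}_N\cap\mathcal K$ is nonempty and $N$ is large, both $\tilde\alpha$ and $\alpha_*$ lie in the compact set

$$\mathcal K'=\Big\{\alpha:\vartheta_\alpha\le\tfrac12\big(\theta_r+\max_{\mathcal K}\vartheta\big)\Big\}\supseteq\mathcal K .$$

Theorem 1 on $\mathcal K'$ and uniform continuity of $\kappa_\alpha(\theta_j)$ there give the second conclusion.

For the third, note that $\theta_r>\vartheta_{\alpha_0}\ge\vartheta_\beta=\sqrt y$. When $\alpha_0$ is safe, $\alpha_*=\alpha_0\to\beta$. Theorem 1 on a neighborhood of $\beta$ then gives the limiting error, with $Q_\beta(\theta_j)=y/\theta_j^2$.

The matrix $S_{\rm or}$ is the matrix $S_1$ of a design with $N$ labeled observations and $N$ further unlabeled ones. In that design $y_2=y$, the weight $1$ is always safe, and $Q_1(\theta_j)=y/\theta_j^2<1$. Theorem 1 therefore gives the same limiting error for $\hat P_{\rm or}$. ∎

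***Proof of Theorem 3.*** The claim about $\vartheta_{\alpha_*}$ was proved above. Return to the common reduction. Safety and Lemma 2(iv) give $b(\lambda_{+,\alpha})\gamma_\mu\le1$. Hence, by Lemma 2(ii),

$$x_0>\lambda_{+,\alpha},\qquad\theta_ra(x_0)>1,\qquad\gamma_\mu b(x_0)<1. \tag{19}$$

We show that (19) alone implies both (17) and

$$\operatorname{tr}\nu(J)=\sum_{\rho\in\mathcal Z}c_\rho. \tag{20}$$

By (19), the quadratic form of $\mathbf K(x_0)$ is negative definite on the range of $U$ and positive definite on its orthogonal complement. The Schur complement of the positive block is therefore negative definite. Thus $\mathbf K(x_0)$ is invertible with exactly $r$ negative eigenvalues, and $\Phi(x_0)\prec0$. In particular, $x_0$ is not an atom of $\nu$. If $t^\top\nu(J)t=0$ for some $t\ne0$, then (15) would give $t^\top\Phi(x_0)t\ge0$, a contradiction. This proves (17).

Let $\rho\in J$ be a root of $\det\mathbf K$. By Lemma 2(ii), $\mathbf K'(\rho)\succeq c\,(I-\mathbf K(\rho))$ for some $c>0$, so $V_\rho^\top\mathbf K'(\rho)V_\rho\succ0$. Block inversion along $\ker\mathbf K(\rho)$ and its complement shows that the root has multiplicity $\dim\ker\mathbf K(\rho)$, and that

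$$\mathbf K(z)^{-1}=\frac{V_\rho\big(V_\rho^\top\mathbf K'(\rho)V_\rho\big)^{-1}V_\rho^\top}{z-\rho}+O(1)\qquad(z\to\rho).$$

So the residue of $\operatorname{tr}\Phi$ at $\rho$ is $c_\rho$.

On $[x_0,\infty)$, the matrix $\mathbf K(x)$ increases to $I$, and the roots of its determinant are isolated. Each of its $r$ negative eigenvalues therefore vanishes exactly once, and the others stay positive. Hence $J$ contains exactly $r$ roots with multiplicity, and their set of values is $\mathcal Z$. This proves (20).

By Lemma 2(iv), the strict inequalities (19) also hold at $(\alpha_N,\Gamma_N)$ for large $N$. The sum $\sum_{\rho\in\mathcal Z}c_\rho$ for those parameters thus equals $\operatorname{tr}\nu_{\alpha_N,\Gamma_N}(J)$, which tends to $\operatorname{tr}\nu(J)$ by (16) and (17). Together with (18), this completes the proof. ∎
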